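# Sharp Algebraic Connectivity of Small-World Networks from Logarithmic to Sublinear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Liu asked whether random rewiring can raise the algebraic connectivity of the $k$-regular ring lattice on $n$ vertices from order $k^3/n^2$ to order $k^3/n$, the largest gain conjectured by Olfati-Saber for $k\approx\ln n$. This paper determines the algebraic connectivity of the Watts–Strogatz network up to a factor tending to 1 in probability. It covers all even degrees with $c\ln n\le k=o(n)$ and all rewiring probabilities with $pkn\to\infty$. For $k\sim\kappa\ln n$, the order $k^3/n$ is already reached when $p$ is of order $n^{-1/2}$. The largest gain is an explicit constant times $n^2/k^2$, far above the conjectured order $n$. The proof also gives the sharp constant for Newman–Watts networks with fixed lattice degree and fixed shortcut density.

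## I. Introduction

How quickly a group of agents agrees depends on the graph over which they communicate. Under the protocol $\dot x=-Lx$, where $L$ is the Laplacian of a simple graph $\mathbb G$, disagreement decays at the rate
$$a(\mathbb G)=\min_{0\ne f\perp\mathbf 1}\frac{f^\top Lf}{\|f\|^2},$$
known as the algebraic connectivity [1], [2].

Lu and Liu [3] design consensus topologies by minimizing Laplacian energy. When the average degree is an even integer $k=2h$, their algorithm returns the *ring lattice*. Its vertex set is $\mathbb Z_n$, and its edges are $\{u,u+j\}$ for $1\le j\le h$. They show that its algebraic connectivity $a_0$ is only of order $k^3/n^2$. The classical remedy is random rewiring [4].

**Definition 1.** Call $u$ the *anchor* and $u+j$ the *free end* of the lattice edge $\{u,u+j\}$. Visit the lattice edges once each, in any fixed order. Independently with probability $p$, move the free end to a uniformly random vertex that is distinct from the anchor and not currently adjacent to it, if there is one. A moved edge is a *shortcut*. The resulting graph is the *Watts–Strogatz network*.

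The ratio $a(\mathbb G)/a_0$ is called the *gain*. As recounted in [3], simulations with $k\approx\ln n$ led Olfati-Saber [5] to conjecture that the largest gain is of order $n$. Lu and Liu left open whether the corresponding value $k^3/n$ can be reached. We take up the full question: *How large is the algebraic connectivity of a small-world network, as a function of $n$, $k$ and $p$?*

The closest rigorous results concern the Newman–Watts variant [6], in which shortcuts are added and no edge is deleted, with the lattice degree and shortcut density fixed. Durrett [7] placed its mixing time between orders $\ln^2n$ and $\ln^3n$. Gu, Zhang and Zhou [8] gave an inverse polylogarithmic lower bound on its algebraic connectivity. Addario-Berry and Lei [9] proved that the mixing time has order $\ln^2n$. These results do not give sharp constants or cover growing degree.

In the physics literature there are perturbative estimates [10] and a mean-field formula [11], which reduces to $a_0+pk$ to first order when $k=o(n)$. Monasson [12] argued that the slowest modes live on long stretches without shortcuts.

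In this paper we first state one asymptotic formula for $c\ln n\le k=o(n)$ and $pkn\to\infty$ (cf. Section II). It shows when each of the last two predictions is correct, and it describes the transition between them. We then prove it for $p\to0$ (cf. Section III) and for $p$ bounded away from zero (cf. Section IV). Last, for $k\sim\kappa\ln n$, we answer the question of Lu and Liu affirmatively and find the largest gain and an optimal rewiring probability (cf. Section V).

## II. Small-World Algebraic Connectivity

All parameters may depend on $n$, and $n\to\infty$. We write *whp* for "with probability tending to 1", and $X\sim Y$ if $X/Y\to1$ in probability. To prove such statements we may pass to subsequences along which given parameters converge in $[0,\infty]$. Set
$$\sigma=\sum_{j=1}^hj^2=\frac{k(k+1)(k+2)}{24},\qquad \rho=pk,\qquad N=\rho n,\qquad \tau=\frac{\ln N}{\sqrt{\sigma\rho}}.$$
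There are about $N$ shortcut ends in all, or $\rho$ per vertex. For $0<z\le1$ define
$$J(z)=4\int_0^\infty\sqrt{\max\{1-e^{-u^2}-zu^2,\,0\}}\;du .$$
This function is continuous and strictly decreasing, with $J(1)=0$. The substitution $u=v/\sqrt z$ shows that $\sqrt z\,J(z)\to\pi$ as $z\to0$. Its inverse $\Lambda:[0,\infty)\to(0,1]$ therefore satisfies $\Lambda(0)=1$ and $\Lambda(\tau)\sim\pi^2/\tau^2$ as $\tau\to\infty$.

**Theorem 1.** *Fix $c>0$. Let $\mathbb G$ be the Watts–Strogatz network with $c\ln n\le k=o(n)$ and $pkn\to\infty$, and let $\delta(\mathbb G)$ be its minimum degree. Then*
$$a(\mathbb G)\sim\min\{\delta(\mathbb G),\;a_0+pk\,\Lambda(\tau)\}.$$

Each vertex anchors $h$ edges, so $\delta(\mathbb G)\ge k/2$ and the minimum degree matters only when $p>1/2$. Lemma 1 below gives $a_0\sim4\pi^2\sigma/n^2=o(k)$. If $\tau$ is bounded away from zero, then
$$\rho\Lambda(\tau)\asymp\rho/\tau^2\asymp a_0N^2/\ln^2N\gg a_0.\tag{1}$$
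The theorem thus has the following consequence.

**Corollary 1.** *Assume in addition that $p\le1/2$. The mean-field prediction $a(\mathbb G)\sim a_0+pk$ holds if and only if $pk^4/\ln^2N\to\infty$. If instead $pk^4/\ln^2N\to0$, the gain is asymptotic to $(s/\ln s)^2$, where $s=pkn/2$.*

The *Newman–Watts network* with density $\rho$ is obtained from the ring lattice by adding each missing edge independently with probability $\rho/n$. The added edges are its shortcuts. We define $N$ and $\tau$ from $\rho$ as above.

**Theorem 2.** *Let $\mathbb G$ be the Newman–Watts network with fixed even $k\ge2$, bounded $\rho$, and $\rho n\to\infty$. Then*
$$a(\mathbb G)\sim\frac{\pi^2\sigma\rho^2}{\ln^2(\rho n)}.$$

Both proofs rest on the tools below. Through Section IV, the hypotheses of one of the two theorems are in force.

Let $Q(f)$ and $S(f)$ be the sums of $(f(u)-f(v))^2$ over all original lattice edges and over all shortcuts, respectively. Then $f^\top Lf\le Q(f)+S(f)$. The Fourier basis diagonalizes $Q$, with eigenvalues
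$$q(\theta)=\sum_{j=1}^h(2-2\cos j\theta)=k+1-\frac{\sin((k+1)\theta/2)}{\sin(\theta/2)},\qquad \theta\in\tfrac{2\pi}{n}\mathbb Z\cap(-\pi,\pi].$$

**Lemma 1.** *Let $0<\eta\le1$. If $|\theta|\le\eta/k$, then $(1-\eta^2)\sigma\theta^2\le q(\theta)\le\sigma\theta^2$. Otherwise $q(\theta)\ge\eta^2k/60$. In particular, $a_0\sim4\pi^2\sigma/n^2$.*

**Proof of Lemma 1:** The first claim follows from $x^2-x^4/12\le2-2\cos x\le x^2$. For $|\theta|\le\pi/h$ we have $q(\theta)\ge4\sigma\theta^2/\pi^2$, and $\sigma\ge k^3/24$. For $|\theta|\ge\pi/h$ we have $q(\theta)\ge k+1-\pi/|\theta|\ge k/2$. ∎

The rewiring steps are dependent, so we use a standard martingale form of the Chernoff bound. Suppose that each step of a process produces at most one mark. Let $X_i$ count the marks of type $i$, and let $\bar X_i$ be the sum over steps of their conditional probabilities given the past. For constants $y_i\ge0$, with $0^0=1$, applying $1+x\le e^x$ at each step gives
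$$\mathbb E\prod_i y_i^{X_i}e^{(1-y_i)\bar X_i}\le1.\tag{2}$$
Put $H(v)=v\ln v-v+1$. For a single type, Markov's inequality yields
$$\begin{aligned}
\mathbb P(X\ge x,\ \bar X\le\lambda)&\le e^{-\lambda H(x/\lambda)}\le(e\lambda/x)^x &&(x\ge\lambda),\\
\mathbb P(X\le x,\ \bar X\ge\lambda)&\le e^{-\lambda H(x/\lambda)} &&(0\le x\le\lambda).
\end{aligned}\tag{3}$$
In both cases $\lambda H(x/\lambda)\ge\frac D2\ln(1+D/\lambda)$, where $D=|x-\lambda|$.

Orient each shortcut away from its anchor, or by a fair coin in the Newman–Watts network. Let $X(U,W)$ count the shortcuts from a vertex set $U$ to a vertex set $W$.

**Lemma 2.** *There is a deterministic $\Delta$ such that the following holds whp. Every vertex meets at most $\Delta$ deleted edges and at most $\Delta$ shortcuts, and for all $U,W$,*
$$\frac{\rho|U||W|}{2n}-O\Big(\frac{\rho k}{n}\Big)\min\{|U|,|W|\}\le\bar X(U,W)\le\Big(1+O\Big(\frac kn\Big)\Big)\frac{\rho|U||W|}{2n}.\tag{4}$$
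*In Theorem 1 one can take $\Delta=O(k)$, and $\Delta=o(k)$ if $p\to0$. In Theorem 2 one can take $\Delta=\lceil\ln N\rceil$.*

**Proof of Lemma 2:** In the Newman–Watts network, (4) is immediate. The expected number of vertices meeting at least $\Delta$ shortcuts is at most $N\rho^{\Delta-1}/\Delta!\to0$.

In the Watts–Strogatz network, choose $\gamma$ with $n(ep/\gamma)^{\gamma k}\to0$. Since $k\ge c\ln n$, a large constant works, and $\gamma=(\ln(1/p))^{-1/2}$ works if $p\to0$. By (3), whp no vertex meets $\gamma k$ deleted edges.

Until some vertex has received $\gamma k$ shortcuts, all degrees are $O(k)$, so each step sends a shortcut to a given vertex with probability at most $2p/n$. Applying (3) with $\lambda=pk$ to the process stopped at that time shows that whp it never occurs. Take $\Delta=2\gamma k$.

On this event, the union of the lattice and all shortcuts has maximum degree $O(k)$. Every target ever forbidden to an anchor $u$ lies in the closed neighborhood of $u$ in that union. Summing over the $h$ edges anchored at each $u\in U$ gives (4). ∎

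All later upper bounds on probabilities refer to the intersection with the event of Lemma 2.

View $\mathbb Z_n$ inside the circle $\mathbb R/n\mathbb Z$, and cut the circle into $M$ half-open *arcs* of length $B=n/M$. Let $X=(X_{ij})$ count the shortcuts from arc $i$ to arc $j$. Let $Y_i=\sum_j(X_{ij}+X_{ji})$ count the shortcut ends in arc $i$. Put
$$K=\rho B=N/M,\qquad \mu=K/(2M).$$
If $B\gg k$, then (4) gives, uniformly in $i$ and $j$,
$$\bar X_{ij}=(1+o(1))\mu.\tag{5}$$

**Lemma 3** (Lemma 3.3 in [13], applied to the symmetric dilation). *Suppose that a real matrix $E$ has absolute row and column sums at most $d$, and that $|\mathbf 1_U^\top E\mathbf 1_W|\le\alpha\sqrt{|U||W|}$ for all $U,W$, where $0<\alpha\le d$. Then $\|E\|=O(\alpha(1+\ln(d/\alpha)))$.*

**Lemma 4.** *Suppose that $B=1$ or $B\gg k$, that $K\to\infty$, and that $\max_iY_i=O(K)$ whp. Then $\|X-\mu\mathbf 1\mathbf 1^\top\|=o(K)$ whp.*

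**Proof of Lemma 4:** Let $CK$ bound the absolute row and column sums of $X-\mu\mathbf 1\mathbf 1^\top$, and fix a small $\varepsilon>0$. For nonempty sets $U,W$ of arcs, put
$$m=\mu|U||W|,\qquad D=\varepsilon K\sqrt{|U||W|},\qquad t=\max\{|U|,|W|\}.$$
By Lemma 3, it suffices to show that whp $|X(U,W)-m|\le2D$ for all $U,W$.

If the two sizes differ by a factor of at least $(C/\varepsilon)^2$, this follows from the row and column sums. Otherwise $D\ge\varepsilon'Kt$ with $\varepsilon'=\varepsilon^2/C$, while $2m\le Kt^2/M$. By (4) and (5), $|\bar X(U,W)-m|\le D$ and $\bar X(U,W)\le2m$. Hence (3) bounds the failure probability by
$$2\exp\Big(-\frac{\varepsilon'Kt}{2}\ln\Big(1+\frac{\varepsilon'M}{t}\Big)\Big)\le2\Big(\frac{eM}{t}\Big)^{-\varepsilon'^2Kt/4}.$$
At most $(eM/t)^{2t}$ pairs have a given $t$. Since $K\to\infty$, the sum over all pairs tends to zero. ∎

## III. Light Rewiring

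This section proves Theorem 1 for $p\to0$, together with Theorem 2. One of these two settings is assumed throughout.

The shortcut ends will act as a random potential on the ring, and $J(z)$ is the large-deviation cost of a potential well with ground energy $z$. For Poisson potentials in Euclidean space, this kind of variational problem goes back to Friedberg and Luttinger [14] and was treated rigorously by Merkl and Wüthrich [15]. The work here lies in reducing the network to it. The shortcut-free stretch used in Case 3 below is the obstruction identified in [7], [12].

**Lemma 5.** *Let $0<z<1$.*

*(i) Let $V\ge0$ be a step function on a bounded interval $I$. If some nonzero $F\in H_0^1(I)$ satisfies $\int(F'^2+VF^2)\le z\int F^2$, then $\int_IH(V)\ge J(z)$.*

*(ii) For every $\varepsilon>0$, there are a continuous $V:\mathbb R\to(0,1]$ with $\int H(V)=J(z)$ and a compactly supported $C^1$ function $F\ge0$ with $\int(F'^2+VF^2)<(z+\varepsilon)\int F^2$.*

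**Proof of Lemma 5:** The function $\Phi(u)=1-e^{-u^2}-zu^2$ is strictly concave in $u^2$. It is positive on an interval $(0,u_*)$, has a simple zero at $u_*$, and is negative afterwards.

For (i), replace $F$ by the multiple of $|F|$ whose maximum is $u_*$. We have $H(v)\ge1-e^{-s}-vs$, with equality at $v=e^{-s}$. Therefore
$$\int H(V)\ge\int\big(1-e^{-F^2}-VF^2\big)\ge\int\big(F'^2+\Phi(F)\big)\ge2\int|F'|\sqrt{\Phi(F)}\ge J(z).$$
The last step holds because $F$ rises from $0$ to $u_*$ and returns to $0$.

For (ii), solve $F''=\Phi'(F)/2$ with $F(0)=u_*$ and $F'(0)=0$. Then $F'^2=\Phi(F)$, so $F$ is positive and even and decreases exponentially to zero on $[0,\infty)$. With $V=e^{-F^2}$, the equation reads $-F''+VF=zF$. Thus $\int(F'^2+VF^2)=z\int F^2$, and every inequality in the display is an equality. Multiply $F$ by a wide smooth cutoff to finish. ∎

**Lemma 6.** *If $B\gg k$, the network can be coupled with independent Poisson variables $Z_i$ of a common mean $(1+o(1))K$ so that whp $Y_i\le Z_i$ for all $i$.*

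**Proof of Lemma 6:** While degrees are $O(k)$, a rewiring step sends a shortcut into a given arc with probability at most $p'/M$, where $p'=(1+o(1))p$. We can realize the step by proposing a uniform arc with probability $p'$ and then accepting it with a suitable probability. Since $p\to0$, the indicator of a proposal is dominated by a Poisson variable of mean $-\ln(1-p')\sim p$. Hence whp the $X_{ij}$ are dominated by independent Poisson variables of a common mean $(1+o(1))\mu$. The same holds in the Newman–Watts network, by dominating the indicator of each added edge.

The dominating array consists of a Poisson number, of mean $(1+o(1))N/2$, of independent uniform pairs of arcs. List their ends as an initial segment of an infinite sequence of independent uniform arcs. As $N\to\infty$, this segment is whp contained in one of independent Poisson length with a suitable mean $(1+o(1))N$. Let $Z_i$ count the occurrences of arc $i$ in the longer segment. ∎

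The next lemma is the main lower bound. It gives the shortcuts an adjustable weight $w$, which lets one argument cover all values of $\tau$.

**Lemma 7.** *Fix $z\in(0,1)$ and $\varepsilon>0$. Let $w=w(n)>0$, $\ell=\sqrt{\sigma/(w\rho)}$ and $\nu=\rho\ell$. Suppose that*
$$\ell\gg k,\qquad w\Delta=o(k),\qquad \nu J(z)\ge(1+\varepsilon)\ln N.$$
*Then whp $Q(f)+wS(f)\ge(z-o(1))\,w\rho\|f\|^2$ for all $f\perp\mathbf 1$.*

**Proof of Lemma 7:** Place vertex $u$ at the point $u/\ell$ of a circle of length $\Gamma=n/\ell$. We may assume that $\Gamma$ converges in $[0,\infty]$. If its limit is below 1, then $a_0\sim4\pi^2w\rho/\Gamma^2$ already gives the claim.

Otherwise, fix a small $\eta>0$ and use arcs whose rescaled length $\beta$ lies in $[\eta^2/2,\eta^2]$. Then $B=\beta\ell\gg k$, $K=\beta\nu\to\infty$ and $M\le N$. By (3) and (5), a given row or column sum of $X$ exceeds $\nu/2$ with probability at most $(2e\beta)^{\nu/2}$. This is at most $N^{-2}$ when $\eta$ is small. Thus whp
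$$\max_iY_i\le\nu,\tag{6}$$
and Lemma 4 applies. Let $V$ be the step function equal to $\min\{Y_i/K,1\}$ on arc $i$.

*Step 1: No deep well occurs.* We claim that whp every $C^1$ function $F$ on the circle satisfies
$$\int(F'^2+VF^2)\ge(z-\eta^2)\int F^2.\tag{7}$$
If $\Gamma$ is bounded, then so is $M$. In that case (3) gives $V\ge1-o(1)$ whp, and (7) follows.

Suppose that $\Gamma\to\infty$. Fix $m$ with $(m-1)\eta^2/2\ge\pi/\eta$, and call $m$ consecutive arcs a *window*. Its *profile* is the list $(v_i)$ of the values of $V$ on it. There are at most $(K+2)^m=e^{o(\nu)}$ possible profiles.

Fix a window and a profile with $\beta\sum H(v_i)\ge J(z)$. Set $v_i=1$ outside the window, and apply (2) with $y_{ij}=v_iv_j$. If the profile occurs, then $Y_i=Kv_i$ whenever $v_i<1$, so
$$\prod_{i,j}y_{ij}^{X_{ij}}=\prod_iv_i^{Y_i}=\exp\Big(K\sum_iv_i\ln v_i\Big).$$
Keeping only the pairs with exactly one arc in the window, (5) and $M\to\infty$ give
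$$\sum_{i,j}(1-y_{ij})\bar X_{ij}\ge K\sum_i(1-v_i)-o(K).$$
By Markov's inequality, the profile occurs with probability at most $e^{-\nu J(z)+o(\nu)}$. There are at most $N$ windows, so whp no window has such a profile.

By Lemma 5(i), $\int(G'^2+VG^2)\ge z\int G^2$ then holds for every $H^1$ function $G$ supported in a window. We finish with the standard localization argument. Let $\chi(x)=\sin\eta x$ on $[0,\pi/\eta]$, and $\chi=0$ elsewhere. Take $G(x)=\chi(x-y)F(x)$ and integrate over $y$. Since $\int\chi\chi'=0$ and $\int\chi'^2=\eta^2\int\chi^2$, we obtain (7).

*Step 2: Shortcuts act as the potential $V$.* Let $F$ be a $C^1$ function with mean zero on the circle, and put $\mathcal D=\int F'^2$. Let $g$ be the step function equal on arc $i$ to the mean $g_i$ of $F$ there. On that arc, $|F-g_i|^2\le\beta\int_{\text{arc }i}F'^2$. With (6), this gives
$$\int(F-g)^2\le\eta^4\mathcal D,\qquad S(F-g)\le2\eta^2\nu\mathcal D.$$
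Since $\sum g_i=0$, Lemma 4 gives
$$S(g)=\sum_iY_ig_i^2-2\sum_{i,j}X_{ij}g_ig_j\ge\nu\int Vg^2-o(\nu)\int F^2.$$
Apply the inequality
$$(x+y)^2\ge(1-\eta)x^2-y^2/\eta\tag{8}$$
once to compare $S(F)$ with $S(g)$, and once to compare $\int Vg^2$ with $\int VF^2$. Together with (7), this yields
$$\mathcal D+\frac{S(F)}{\nu}\ge(1-3\eta)\int(F'^2+VF^2)-o(1)\int F^2\ge(z-O(\eta))\int F^2.\tag{9}$$

*Step 3: Return to the lattice.* Write $f\perp\mathbf 1$ as $f_1+f_2$, where $f_1$ contains the frequencies $|\theta|\le\eta/k$. Regard $f_1$ as a trigonometric polynomial, and put $F(x)=f_1(\ell x)$. Parseval's identity and Lemma 1 give
$$\|f_1\|^2=\ell\int F^2,\qquad Q(f_1)\ge(1-\eta^2)\,w\nu\int F'^2.$$
So (9) implies $Q(f_1)+wS(f_1)\ge(z-O(\eta))w\rho\|f_1\|^2$.

Moreover, $Q(f_2)\ge\eta^2k\|f_2\|^2/60$ and $S(f_2)\le2\Delta\|f_2\|^2$. By (8),
$$Q(f)+wS(f)\ge(1-\eta)\big(Q(f_1)+wS(f_1)\big)+\Big(\frac{\eta^2k}{60}-\frac{2w\Delta}{\eta}\Big)\|f_2\|^2.$$
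The last coefficient has order $k$, whereas $w\rho=\sigma/\ell^2=o(k)$. The right side is therefore at least $(z-O(\eta))w\rho\|f\|^2$, and $\eta$ was arbitrary. ∎

**Proof of Theorem 1 for $p\to0$, and of Theorem 2:** We show that $a(\mathbb G)\sim a_0+\rho\Lambda(\tau)$. In Theorem 1 this quantity is $o(k)$, hence below $\delta(\mathbb G)$. In Theorem 2 we have $\tau\to\infty$, and (1) gives the stated formula.

Deleted edges are negligible. The ends $u,v$ of a deleted edge have at least $h-1$ common lattice neighbors $x$. Average the inequality
$$(f(u)-f(v))^2\le2(f(u)-f(x))^2+2(f(x)-f(v))^2$$
over them, and sum over the deleted edges. Each lattice edge is used at most $2\Delta$ times, so the deleted edges contribute at most $4\Delta Q(f)/(h-1)=o(Q(f))$. The Newman–Watts network has no deleted edges. In both models, whp for all $f$,
$$f^\top Lf=(1-o(1))\big(Q(f)+S(f)\big).$$

Next, take $f(u)=\cos(2\pi u/n)$ and a large fixed number $M$ of arcs. By (3) and (5), $X_{ij}\sim\mu$, so $S(f)=(1+O(1/M))N/2$ whp. Since $\|f\|^2=n/2$ and $M$ is arbitrary, whp
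$$a(\mathbb G)\le(1+o(1))(a_0+\rho).\tag{10}$$
This bound does not use $p\to0$.

We will apply Lemma 7 only with $w=O(1)$. In the Watts–Strogatz network, its first two hypotheses then hold because $\ell^2\ge k^2/(24wp)$ and $\Delta=o(k)$. The Newman–Watts network falls under Case 3, where $w=O(1/\ln^2N)$, so they hold there too.

**Case 1: $\tau\to0$.** For a small fixed $\varepsilon$, Lemma 7 applies with $w=1/\varepsilon$ and $z=1-\varepsilon$. On unit vectors orthogonal to $\mathbf 1$, it gives
$$Q+S=(1-\varepsilon)Q+\varepsilon(Q+wS)\ge(1-\varepsilon-o(1))(a_0+\rho).$$
This matches (10).

**Case 2: $\tau\to\tau_0\in(0,\infty)$.** By (1), $a_0$ is negligible. Take $w=1$, so that $\nu\sim\ln N/\tau_0$. For every fixed $z<\Lambda(\tau_0)$, Lemma 7 gives $a(\mathbb G)\ge(z-o(1))\rho$ whp.

Now fix $z\in(\Lambda(\tau_0),1)$, so that $J(z)<\tau_0$, and take $V,F$ from Lemma 5(ii). Use arcs whose rescaled length tends to a small constant $\beta$. Cover the support of $F$ by a bounded number of consecutive arcs, and let $v_i$ be the value of $V$ at the left end of the $i$th. By Riemann sums, if $\beta$ is small enough, there is a fixed $\varepsilon'>0$ with
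$$\beta\sum_iH(v_i)\le(1-\varepsilon')\tau_0,\qquad \int F'^2+\beta\sum_iv_i\sup_{\text{arc }i}F^2\le(z+2\varepsilon)\int F^2.$$
By Stirling's formula, a given run of arcs has $Z_i\le Kv_i$ throughout with probability at least
$$\exp\Big(-K\sum_iH(v_i)-o(K)\Big)\ge N^{-1+\varepsilon'-o(1)}.$$
There are $N^{1-o(1)}$ disjoint runs, and these events are independent. By Lemma 6, whp some run has $Y_i\le Kv_i$ throughout.

Translate $F$ to that run and put $f(u)=F(u/\ell)$. Since $\ell\gg k$, we have $Q(f)\sim\nu\int F'^2$ and $\|f\|^2\sim\ell\int F^2$. Since $f\ge0$, we have $S(f)\le\sum_iY_i\sup_{\text{arc }i}F^2$. The support of $f$ has $o(n)$ vertices, so subtracting its mean changes $\|f\|^2$ by a factor $1-o(1)$. Hence $a(\mathbb G)\le(z+2\varepsilon+o(1))\rho$ whp. Let $z\downarrow\Lambda(\tau_0)$ and $\varepsilon\downarrow0$.

**Case 3: $\tau\to\infty$.** We must show that $a(\mathbb G)\sim\pi^2\rho/\tau^2$. Fix a small $z>0$ and take
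$$w=\Big(\frac{J(z)}{(1+z)\tau}\Big)^2.$$
Then $w\to0$ and $\nu J(z)=(1+z)\ln N$. As $Q+S\ge Q+wS$, Lemma 7 gives whp
$$a(\mathbb G)\ge(1-o(1))\frac{zJ(z)^2}{(1+z)^2}\cdot\frac{\rho}{\tau^2}.$$
The middle factor tends to $\pi^2$ as $z\to0$.

For the upper bound, use arcs with $K\sim(1-\varepsilon)\ln N$. Their length $B\sim(1-\varepsilon)\tau\sqrt{\sigma/\rho}$ satisfies $k\ll B\ll n$. There are $N^{1-o(1)}$ arcs, and $\mathbb P(Z_i=0)=N^{-1+\varepsilon+o(1)}$. By Lemma 6, whp some arc contains no shortcut end.

Let $f$ be a half period of a sine wave on that arc, and zero elsewhere. Then $S(f)=0$ and $Q(f)\sim\pi^2\sigma\|f\|^2/B^2$. Subtracting the mean as before gives
$$a(\mathbb G)\le(1+o(1))\frac{\pi^2\rho}{(1-\varepsilon)^2\tau^2}.$$
Let $\varepsilon\downarrow0$. ∎

## IV. Heavy Rewiring

When a positive fraction of the edges is rewired, the competing obstruction is a single vertex of low degree. The following standard estimate controls the surviving lattice edges.

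**Lemma 8** (Theorem 4.4.5 in [16]). *There is an absolute constant $C$ such that an $r\times r'$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt r+\sqrt{r'}+t)$ with probability at least $1-2e^{-t^2}$, for every $t>0$.*

**Proof of Theorem 1 for $p$ bounded away from zero:** Here $\tau\to0$ and $a_0=o(k)$. It is therefore enough to show that whp
$$a(\mathbb G)=\min\{\delta(\mathbb G),pk\}+o(k).$$
The upper bound follows from (10) and Fiedler's inequality $a(\mathbb G)\le\frac n{n-1}\delta(\mathbb G)$ [1].

Let $A_0$ be the adjacency matrix of the lattice, and $A_1$ that of the edges not selected for rewiring. Cut $\mathbb Z_n$ into intervals with between $h$ and $2h$ vertices. Then $A_1-(1-p)A_0$ has at most three nonzero blocks in each block row and column. Apply Lemma 8 with $t=\sqrt{2\ln n}$ to the off-diagonal blocks and to the triangular halves of the diagonal blocks. This gives $\|A_1-(1-p)A_0\|=O(\sqrt k)$ whp.

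Lemma 4 with $B=1$ applies to the shortcuts, since $\Delta=O(\rho)$. Writing $d_v$ for the degree of $v$, we obtain whp, for all unit $f\perp\mathbf 1$,
$$f^\top Lf\ge\sum_vd_vf(v)^2-(1-p)f^\top A_0f-o(k).\tag{11}$$

Fix a small $\varepsilon>0$, and call $v$ *low* if $d_v<(1-\varepsilon)k$. Let $U$ be a set of $r=\lceil\varepsilon^2k\rceil$ lattice neighbors of one vertex. The sum $\sum_{v\in U}(d_v-h)$ counts the steps whose edge finishes with its free end in $U$. By (4), the conditional probabilities of these events sum to at least $(1-o(1))hr$.

If all of $U$ is low, the count is at most $(1-2\varepsilon)hr$. By (3), this has probability at most $e^{-\varepsilon^2hr}$. There are at most $n2^k$ such sets $U$, and $hr\gg k+\ln n$. Hence whp every vertex has at most $\varepsilon^2k$ low lattice neighbors.

The columns of $A_0$ indexed by low vertices thus form a matrix with row sums at most $\varepsilon^2k$ and column sums $k$. Its norm is at most $\varepsilon k$. Write $f=f_1+f_2$, where $f_2$ is the restriction of $f$ to the low vertices. Then
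$$f^\top A_0f=f_1^\top A_0f_1+(f+f_1)^\top A_0f_2\le k\|f_1\|^2+2\varepsilon k.$$
Substituting this in (11) gives
$$f^\top Lf\ge pk\|f_1\|^2+\delta(\mathbb G)\|f_2\|^2-3\varepsilon k-o(k).$$
As $\varepsilon$ is arbitrary, the proof of Theorem 1 is complete. ∎

## V. Largest Gain

We now specialize to the degrees in the question of [3], namely $k\sim\kappa\ln n$ with $\kappa>0$ fixed. For $0<p\le1$ and $0\le x\le1$, let
$$R_p(x)=\sup_{0<y\le1}\big\{x\ln y-\ln(p+(1-p)y)+p(1-y)\big\}.$$
This is the lower-tail Cramér rate of the sum of independent Bernoulli$(1-p)$ and Poisson$(p)$ variables. As a function of $x$, it decreases strictly from $R_p(0)=p-\ln p$ to $R_p(1)=0$. It is jointly continuous in $(p,x)$ for $x>0$. Differentiating the expression in braces shows that it is nonincreasing in $p$. Define
$$p_\kappa=\min\{p\in[\tfrac12,1]:\ \kappa R_p(2p-1)\le2\}.$$

**Theorem 3.** *Let $\mathbb G$ be the Watts–Strogatz network with $k\sim\kappa\ln n$.*

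*(i) If $p=t/\sqrt n$ with $t>0$ fixed, the gain is asymptotic to $\kappa^2t^2n$. In particular, $a(\mathbb G)$ has order $k^3/n$ whp.*

*(ii) For every sequence $p=p(n)$, whp*
$$\frac{a(\mathbb G)}{a_0}\le(1+o(1))\,\frac{6p_\kappa}{\pi^2}\cdot\frac{n^2}{k^2},$$
*with asymptotic equality when $p=p_\kappa$.*

Part (i) answers the question of Lu and Liu. Part (ii) shows that the largest gain exceeds the conjectured order by a factor of order $n/\ln^2n$.

If $\kappa\le4/(1+\ln4)\approx1.676$, then $p_\kappa=1/2$. Rewiring half of the edges is then asymptotically optimal, and the largest gain is asymptotic to $3n^2/(\pi^2k^2)$. At $n=1000$ and $k=10$ this expression is about $3n$, which may explain why simulations suggested linear growth.

The only missing ingredient is the minimum degree.

**Lemma 9.** *Let $k\sim\kappa\ln n$ and $p\to p_0\in(0,1]$. Then $\delta(\mathbb G)\sim(1+x_0)k/2$, where $x_0=\min\{x\in[0,1]:\kappa R_{p_0}(x)\le2\}$.*

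**Proof of Lemma 9:** We have $d_v-h=b_v+X(\mathbb Z_n,v)$, where $b_v$ counts the surviving lattice edges with free end $v$. The $h$ steps visiting edges with free end $v$ cannot send a shortcut to $v$. Treat these steps exactly, and the others as in (2). For $0<y\le1$ this gives
$$\mathbb E\Big[y^{d_v-h}\,(p+(1-p)y)^{-h}\,e^{(1-y)\bar X(\mathbb Z_n,v)}\Big]\le1.$$
By (4), $\bar X(\mathbb Z_n,v)\ge(1-o(1))ph$. For $0\le x<x_0$, Markov's inequality therefore bounds the probability that $d_v\le(1+x)h$ by
$$e^{-h(R_{p_0}(x)-o(1))}=o(1/n).$$
A union bound proves the lower estimate. If $x_0=0$, it follows from $d_v\ge h$.

For the upper estimate, toss all rewiring coins first. On the event of Lemma 2 every selected edge moves, so the $b_v$ agree with independent Binomial$(h,1-p)$ variables. Choose each target by reading an independent sequence of uniform vertices until an admissible one appears.

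While degrees are $O(k)$, each draw is rejected with probability $O(k/n)$. Thus whp only $(1+o(1))phn$ draws are used. Extend the sequence to a slightly larger independent Poisson length, as in Lemma 6. Then whp $X(\mathbb Z_n,v)\le Z_v$ for all $v$, where the $Z_v$ are independent Poisson variables of mean $(1+o(1))ph$, independent of the coins.

Let $x_0<x<1$. The Cramér rate at $x>0$ is continuous in the Bernoulli and Poisson parameters, so Cramér's theorem gives
$$\mathbb P(b_v+Z_v\le xh)\ge e^{-h(R_{p_0}(x)+o(1))}\gg1/n.$$
By independence, whp some vertex has $d_v\le(1+x)h$. ∎

**Proof of Theorem 3:** In (i) we have $N\sim\kappa t\sqrt n\ln n$ and $pk^4\to0$. Corollary 1 gives the gain $N^2/(4\ln^2N)\sim\kappa^2t^2n$.

For (ii), recall that $a_0\sim\pi^2k^3/(6n^2)$. We must show that $a(\mathbb G)\le(p_\kappa+o(1))k$ whp, with equality at $p=p_\kappa$. We may assume that $p\to p_0$, and that $N$ is bounded or tends to infinity.

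If $N$ is bounded, there are $o(n)$ shortcuts whp, and the cosine vector gives $a(\mathbb G)=o(k)$. If $N\to\infty$ and $p_0\le p_\kappa$, the bound follows from (10). If $p_0>p_\kappa$, then
$$\kappa R_{p_0}(2p_\kappa-1)\le\kappa R_{p_\kappa}(2p_\kappa-1)\le2.$$
Lemma 9 gives $\delta(\mathbb G)\le(p_\kappa+o(1))k$, and the bound follows from Theorem 1.

Finally, let $p=p_\kappa$. If $p_\kappa=1/2$, then $\delta(\mathbb G)\ge pk$ always. Otherwise continuity gives $\kappa R_p(2p-1)=2$, so $x_0=2p-1$ and $\delta(\mathbb G)\sim pk$. In both cases, Theorem 1 gives $a(\mathbb G)\sim p_\kappa k$. ∎

## VI. Conclusion

For $c\ln n\le k=o(n)$ and $pkn\to\infty$, the consensus rate of a Watts–Strogatz network is now known to first order. With few shortcuts, it is set by the longest stretch that has none. Once $pk^4\gg\ln^2(pkn)$, it follows the mean-field value until the minimum degree caps it. The function $\Lambda$ describes the passage between these regimes.

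Watts–Strogatz networks with $k=o(\ln n)$ or $k\asymp n$ are not covered. For bounded $k$, rewiring can sever the ring, so the deleted edges cannot be neglected as in Section III, and the constant in Theorem 2 need not carry over. Finding the sharp constant in that case remains open.
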